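# Sparsity Limits for Recovering an Integer Solution of Linear Equations by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Recht computed the probability that a linear program recovers a random $x\in\{-1,1\}^n$ from $m$ linear equations in general position. Near their threshold $m=n/2$, general position forces about $n^2/4$ nonzero coefficients. We show that for $m=n/2+O(\sqrt n)$ the number of nonzeros necessary and sufficient to match their probability in the limit is $(\frac14+o(1))\,n\log_2 n$. We also bound the recovery probability of every matrix with at most $dn$ nonzeros and $dn/w$ rows, where $w>d\ge3$, allowing each component of $x$ to be fractional with probability $\rho$. For integers $d$ and $w$ the resulting threshold in $\rho$ is exact: no matrix beats a random regular 0–1 matrix. The proof rests on a rank inequality valid over every field. For $\rho=0$ and $3n$ nonzeros it places the least possible ratio $m/n$ between $0.5115$ and $0.5122$.

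**Keywords:** unique integer solution, sparse linear equations, linear programming, erasure threshold

## 1. Introduction

Let $A\in R^{m\times n}$ and consider the system

$$Ax=b,\qquad x\in[-1,1]^n. \tag{1}$$

We say that $A$ *recovers* $x$ if $x$ is the only solution of (1) for $b=Ax$. When $\|x\|_\infty=1$, this means that $x$ is the unique solution of the linear program

$$\min_z \|z\|_\infty\quad\text{s.t.}\quad Az=b. \tag{2}$$

Mangasarian and Recht [10], using a theorem of Wendel [16], proved that if every $m$ columns of $A$ are linearly independent, then the fraction of $\{-1,1\}^n$ that $A$ recovers is

$$p_{m,n}=2^{1-n}\sum_{i=0}^{m-1}\binom{n-1}{i}. \tag{3}$$

The transition thus occurs at $m=n/2$. If a proportion $\rho$ of the components is fractional, it moves to $m=(1+\rho)n/2$ [6]. The independence hypothesis allows at most $m-1$ zeros in a row, so it requires $m(n-m+1)$ nonzeros. We ask how far this number can be reduced by any choice of $A$.

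In Section 2 we reduce the question to whether a random set of columns, each taken with probability $p=(1+\rho)/2$, is independent. The reduction is a short variant of Winder's count of the regions of a hyperplane arrangement [17]. It links (2) to erasure correction by low-density parity-check codes. A different link between such codes and linear programming recovery appears in [5].

The best bound we know that applies to every matrix with $dn$ nonzeros and $dn/w$ rows counts the rows that the random columns miss. It gives the asymptotically necessary condition

$$p\le \frac dw\bigl(1-(1-p)^w\bigr), \tag{4}$$

see [7, 3, 13]. For the random matrix with column weight $d$ and row weight $w$, the threshold is known [11, 4] to be the smaller number

$$p^*(d,w)=\inf_{0<u\le1}\ \frac dw\cdot\frac{1-(1-u)^w-wu(1-u)^{w-1}}{\bigl(1-(1-u)^{w-1}\bigr)^d}. \tag{5}$$

The matching formula of [2] shows that regular matrices with few short cycles cannot exceed (5). These results leave open whether short cycles or unequal weights can do better.

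Our principal result, proved in Section 3, is that for $w>d\ge3$ they cannot. Section 4 shows that this limit is attained by (2) when $d$ and $w$ are integers. In Section 5 we take $\rho=0$ and find the sparse counterpart of (3) in the transition window. Section 6 gives numerical values and Section 7 concludes.

We use the following notation. For $0\le\rho<1$, let the components of $x$ be independent, equal to $1$ and to $-1$ with probability $(1-\rho)/2$ each, and in $(-1,1)$ otherwise. Then $P_\rho(A)$ is the probability that $A$ recovers $x$. For $F\subseteq\{1,\dots,n\}$, the matrix $A_F$ consists of the columns indexed by $F$, and $\operatorname{null}(F)=|F|-\operatorname{rank}A_F$. For a 0–1 matrix, $\operatorname{null}_2(F)$ is the same quantity modulo 2, so that $\operatorname{null}(F)\le\operatorname{null}_2(F)$. The symbols $\Pr_p$ and $E_p$ refer to a set $F$ containing each index independently with probability $p$. The standard normal distribution function is $\mathcal N$.

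## 2. Uniqueness of the Solution and Independent Columns

We start from the following criterion, which holds for every real matrix.

**Theorem 1 [10, Proposition 2].** *$A$ recovers $x\in\{-1,1\}^n$ if and only if $\operatorname{diag}(x)A^Tr>0$ for some $r\in R^m$.*

**Proposition 2 (Recovery and Independence).** *For every real matrix $A$ and $p=(1+\rho)/2$,*

$$\Pr\nolimits_p[\operatorname{null}(F)=0]-\Pr\nolimits_p[\operatorname{null}(F)=1]\ \le\ P_\rho(A)\ \le\ \Pr\nolimits_p[\operatorname{null}(F)=0]. \tag{6}$$

**Proof:** First let $\rho=0$. Let $R(A)$ count the recovered sign vectors and let $I_k(A)$ count the sets of nullity $k$. We prove $I_0-I_1\le R\le I_0$ by induction on $n$.

With no columns, $R=I_0=1$ and $I_1=0$. If some column is zero, then $R=0$, and adding that column to each independent set shows that $I_1\ge I_0$.

Otherwise let $A'$ be $A$ without its last column. Let $A''$ be the projection of $A'$ onto the hyperplane orthogonal to that column. By Theorem 1, $R(A')$ counts the nonempty open cones $\{r:\operatorname{diag}(x')A'^Tr>0\}$. The hyperplane splits exactly those cones that it meets, and there are $R(A'')$ of them. Hence $R(A)=R(A')+R(A'')$. Separating the sets that contain the last index gives $I_k(A)=I_k(A')+I_k(A'')$, which completes the induction.

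For general $\rho$, condition on the set $J$ of fractional components. Recovery fails exactly when some $z\ne0$ satisfies $Az=0$ and $x_jz_j\le0$ for all $j\notin J$. Put $F=J\cup H$, where $H$ is a uniform subset of the complement of $J$. Unconditionally, $F$ has law $\Pr_p$.

If $A_J$ has dependent columns, then recovery fails and $\operatorname{null}(F)>0$, so (6) holds conditionally. Otherwise project the remaining columns onto the orthogonal complement of the range of $A_J$. The resulting matrix recovers the remaining signs exactly when $A$ recovers $x$, and in it the set $H$ has nullity $\operatorname{null}(F)$. Apply the case $\rho=0$ and average over $J$. ∎

In particular, $P_\rho(A)\to1$ along a sequence of matrices if and only if $\Pr_p[\operatorname{null}(F)=0]\to1$.

## 3. Probability of Recovery for an Arbitrary Sparse Matrix

A nonzero minor has a nonzero term in its expansion. The rank of a matrix is therefore at most the size of a maximum matching in the bipartite graph of its nonzero entries. We bound that size by cutting the edges one at a time.

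Replacing edges by independent attachments is the idea of the interpolation method for random graph ensembles [12], and choosing the attachments adaptively appears in [1]. Here the graph is fixed, and a correlation inequality takes the place of averaging over graphs. The submodularity used below is due to Shapley [14]. A related property was used in [15] to identify optimal designs of degree two.

Consider a finite bipartite graph $G$ whose two sides are called columns and rows. Let its vertices be *present* independently, each with its own probability. Write $M(G)$ for the expected size of a maximum matching among the present vertices.

**Lemma 3 (Cutting an Edge).** *Let an edge of $G$ join column $c$ to row $r$. There is a number $a$, with $0\le a\le\Pr[c\text{ is present}]$, such that the following holds for every $y\in[0,1]$. Delete the edge, join $c$ to a new row $r'$ present with probability $y$, and join $r$ to a new column $c'$ present with probability $a$. The resulting graph $G'$ satisfies*

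$$M(G')\ge M(G)+ay. \tag{7}$$

**Proof:** Describe a state of $G'$ by $K\cup J$, where $K$ is the set of present columns and $J$ the set of *absent* rows. By König's theorem the maximum matching has size

$$\nu(K\cup J)=\min\bigl(|K\setminus S|+|T\setminus J|\bigr),$$

where $S$ ranges over sets of columns and $T$ over sets of rows containing all neighbors of $S$. The admissible pairs $(S,T)$ are closed under union and intersection. Moreover,

$$|(K_1\cup K_2)\setminus(S_1\cup S_2)|+|(K_1\cap K_2)\setminus(S_1\cap S_2)|\le|K_1\setminus S_1|+|K_2\setminus S_2|,$$

and the same holds for $T\setminus J$. Taking the union and intersection of minimizers shows that $\nu$ is submodular.

Let $\omega$ be the state of the old vertices, and let $\nu_0(\omega)$ be the matching size when $r'$ and $c'$ are both absent. Write the size as $\nu_0+X$ when only $r'$ is present, and as $\nu_0+Y$ when only $c'$ is present. Then $X,Y\in\{0,1\}$.

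Inserting $r'$ into the state changes $\nu$ by $-X$, while inserting $c'$ changes it by $Y$. Submodularity therefore shows that $X$ is nondecreasing in $\omega$ and $Y$ is nonincreasing. It also shows that the size is at least $\nu_0+X+Y$ when both new vertices are present.

Set $a=EX$. Since $X=0$ when $c$ is absent, $a$ lies in the stated range, and

$$M(G')\ge E\nu_0+ya+a\,EY.$$

If a matching of $G$ has more than $\nu_0$ edges, it has $\nu_0+1$ and uses the edge $cr$. Replacing that edge by $cr'$ or by $c'r$ shows that $X=Y=1$. Harris's inequality [8] states that a nondecreasing and a nonincreasing function of independent bits have nonpositive covariance. Hence

$$M(G)\le E\nu_0+E[XY]\le E\nu_0+a\,EY.$$

Comparing the two bounds gives (7). ∎

For $0\le u\le1$ define

$$\Phi_p(u)=p(1-v)^d+duv-\frac dw\bigl(1-(1-u)^w\bigr),\qquad v=(1-u)^{w-1}, \tag{8}$$

and let $\Delta=\max_u\Phi_p(u)$. We have $\Phi_p(0)=0$, and by (5), $\Delta>0$ exactly when $p>p^*(d,w)$.

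**Theorem 4 (Bound for Every Sparse Matrix).** *Let $w>d\ge3$ be real numbers and let $0<p<1$. Let $A$ be a matrix over any field with $n$ columns, at most $dn/w$ rows and at most $dn$ nonzeros. Then*

$$E_p\operatorname{null}(F)\ge n\Delta. \tag{9}$$

*If $A$ is real and $p=(1+\rho)/2$, then $P_\rho(A)\le\exp(-2\Delta^2n)$.*

**Proof:** We first derive a bound with two free parameters $\alpha,\beta>0$. For $a\ge0$ put

$$\ell_\alpha(a)=\max_{0\le y<1}\bigl[ay+\alpha\ln(1-y)\bigr]=\begin{cases}0,&a\le\alpha,\\ a-\alpha-\alpha\ln(a/\alpha),&a\ge\alpha.\end{cases} \tag{10}$$

Let $G$ be the graph of the nonzeros of $A$, with columns present with probability $p$ and rows always present. Apply Lemma 3 to each original edge $e$ in turn. It supplies a number $a_e\in[0,p]$, and we take $y_e$ to be the maximizer in (10) for $a=a_e$.

The final graph is a disjoint union of stars centered at the original vertices. Summing (7) gives

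$$M(G)\le\sum_c p\Bigl(1-\prod_{e\ni c}(1-y_e)\Bigr)+\sum_r\Bigl(1-\prod_{e\ni r}(1-a_e)\Bigr)-\sum_e a_ey_e .$$

By (10), the term of column $c$ is at most $\ell_\alpha(p)-\alpha\sum_{e\ni c}\ln(1-y_e)$. Likewise the term of row $r$ is at most $\ell_\beta(1)-\beta\sum_{e\ni r}\ln(1-a_e)$. Each edge then contributes $h(a_e)$, where

$$h(a)=-\beta\ln(1-a)-\ell_\alpha(a).$$

Since $\ell_\beta(1)\ge0$ and $h(0)=0$, we obtain

$$\frac1n E_p\operatorname{rank}A_F\le\ell_\alpha(p)+\frac dw\,\ell_\beta(1)+d\max_{0\le a\le p}h(a). \tag{11}$$

We now choose the parameters. We may assume that $\Delta>0$. Let $u>0$ maximize $\Phi_p$, and let $v$ be as in (8). Because

$$\Phi_p'(u)=d(w-1)(1-u)^{w-2}\bigl(p(1-v)^{d-1}-u\bigr),$$

the function $\Phi_p$ is strictly decreasing on $[p,1]$. Therefore

$$u=p(1-v)^{d-1}\le p. \tag{12}$$

We claim that $p\le1-v$. Put $s=(1-u)^{w-2}$. By (12), $p(1-v)^d=u(1-v)$, and so

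$$0<\frac{\Phi_p(u)}{w-1}=\int_0^u(u-d\xi)(1-\xi)^{w-2}\,\mathrm d\xi\le\frac{u^2}{2d}\bigl(1-(d-1)^2s\bigr).$$

For the last inequality we bounded $(1-\xi)^{w-2}$ above by $1$ on $[0,u/d]$ and below by $s$ on $[u/d,u]$. Thus $s<(d-1)^{-2}\le1/d$, because $d\ge3$. It follows that

$$(1-v)^d\ge1-dv=1-ds(1-u)\ge u,$$

which together with (12) proves the claim.

Take $\alpha=u(1-v)$ and $\beta=v(1-u)$. The function $h$ increases on $[0,\alpha]$, and for $\alpha\le a<1$,

$$h'(a)=\frac\beta{1-a}-1+\frac\alpha a=\frac{(a-u)\bigl(a-(1-v)\bigr)}{a(1-a)}.$$

Since $\alpha\le u\le p\le1-v$, the maximum in (11) is $h(u)$. Using $\alpha=p(1-v)^d$ and $\beta=(1-u)^w$, we find

$$\begin{aligned}\ell_\alpha(p)&=p-\alpha+d\alpha\ln(1-v),\\ \ell_\beta(1)&=1-\beta+w\beta\ln(1-u),\\ h(u)&=-uv-\alpha\ln(1-v)-\beta\ln(1-u).\end{aligned}$$

The logarithms cancel in (11), leaving $p-\alpha+\frac dw(1-\beta)-duv=p-\Delta$. As $E_p|F|=pn$, this is (9).

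Finally, adding one index to $F$ changes its nullity by at most 1. The bounded differences inequality gives $\Pr_p[\operatorname{null}(F)=0]\le\exp(-2\Delta^2n)$, and Proposition 2 completes the proof. ∎

Theorem 4 strictly improves (4), since Bernoulli's inequality gives $\Phi_p(p)>p-\frac dw(1-(1-p)^w)$. It also bounds the erasure threshold of any linear code whose parity-check matrix meets the same two budgets.

## 4. Matrices that Attain the Bound

We use the standard random ensemble of coding theory. Give each of $m$ rows $w$ sockets. Divide another $mw$ sockets as evenly as possible among $n$ columns, and match the two sets of sockets uniformly at random. Let $A_{ij}\in\{0,1\}$ be the parity of the number of edges between row $i$ and column $j$.

Call a nonempty set $K$ of columns *even* if its columns sum to zero modulo 2. Its *share* $\sigma$ is the fraction of the column sockets that belong to it. If $4\sigma w\le1$, then

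$$\Pr[K\text{ is even}]\le(4\sigma w)^{\sigma mw/2}. \tag{13}$$

To see this, match the $\sigma mw$ sockets of $K$ one at a time. If $K$ is even, at least half of them land in a row already met. Each does so with conditional probability at most $\sigma w$, and there are at most $2^{\sigma mw}$ ways to choose which ones do.

We need the known erasure threshold of the regular ensemble.

**Theorem 5 [11].** *Fix integers $w>d\ge3$ and $0<p<p^*(d,w)$. Let $n\to\infty$ with $m=dn/w$ an integer. Then the expectation of $E_p\operatorname{null}_2(F)$ over the ensemble is $o(n)$.*

This also follows from the general rank formula [4, Theorem 1.1], with column degree $d$ and row degrees $\mathrm{Bin}(w,p)$.

**Theorem 6 (Attainment).** *Under the hypotheses of Theorem 5 there are 0–1 matrices with $dn/w$ rows and at most $d$ ones in each column such that $\Pr_p[\operatorname{null}(F)=0]\to1$. If $p=(1+\rho)/2$, these matrices satisfy $P_\rho(A)\to1$.*

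**Proof:** Choose $\gamma>0$ with $8ew^{3/2}\sqrt\gamma\le1/2$. By (13), the expected number of even sets of size at most $\gamma n$ is at most

$$\sum_{1\le k\le\gamma n}\Bigl(\frac{en}k\Bigr)^k\Bigl(\frac{4kw}n\Bigr)^{3k/2}=\sum_{1\le k\le\gamma n}\Bigl(8ew^{3/2}\sqrt{k/n}\Bigr)^k=o(1).$$

Fix $p'\in(p,p^*)$. By Theorem 5 and Markov's inequality, we can choose $A$ with no such even set and with $E_{p'}\operatorname{null}_2(F)=o(n)$.

The derivative of $E_q\operatorname{null}_2(F)$ in $q$ is the expected number of indices $j$ whose column lies, modulo 2, in the span of the columns in $F\setminus\{j\}$. If $F$ contains an even set, every member of that set is such an index. For $q\ge p$ the derivative is therefore at least $\gamma n\Pr_p[\operatorname{null}_2(F)>0]$. Integrating from $p$ to $p'$ shows that this probability tends to zero. Now apply Proposition 2. ∎

For integers $w>d\ge3$, Theorems 4 and 6 show that the best threshold over all matrices with $dn$ nonzeros and $dn/w$ rows is

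$$\rho^*=2p^*(d,w)-1. \tag{14}$$

For $0\le\rho<\rho^*$ some matrices succeed with probability tending to one. For $\rho>\rho^*$ every matrix has exponentially small success probability.

We next specialize to integer solutions. Let $\mu_d$ be the infimum of the numbers $\mu$ for which matrices with at most $\mu n$ rows and $dn$ nonzeros can achieve $P_0(A)\to1$.

**Corollary 7.** *For an integer $d\ge3$ we have $\mu_d\le1/(4p^*(d,2d))$. Also $\mu_d\ge\mu$ for every $\mu\in(0,1)$ with $p^*(d,d/\mu)<1/2$.*

**Proof:** The lower bound is Theorem 4 with $w=d/\mu$.

For the upper bound fix $\epsilon>0$ and $p<p^*(d,2d)$, noting that $p^*(d,2d)\le1/2$ by (5). Take the matrix of Theorem 6 with $w=2d$ and $n'\sim(1+\epsilon)n/(2p)$ columns. Keep each column with probability $2p$. With probability tending to one, at least $n$ columns remain.

A uniform subset of the kept columns has law $\Pr_p$. Hence, for some choice of at least $n$ kept columns, such a subset is independent with probability $1-o(1)$. Discarding surplus columns preserves this property. The matrix has $n'/2\sim(1+\epsilon)n/(4p)$ rows, and Proposition 2 applies. ∎

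## 5. Probability of Recovery near $m=n/2$

We now take $\rho=0$ and $m=n/2+(t+o(1))\sqrt n$ with $t$ fixed. The probability (3) then tends to $\mathcal N(2t)$.

**Theorem 8 (The Transition Window).** *Let $m$ be as above, and let $w=w(n)$ be positive integers with $m2^{-w}/\sqrt n\to\lambda\in[0,\infty]$. Then*

$$\max\bigl\{P_0(A):A\in R^{m\times n}\text{ has at most }mw\text{ nonzeros}\bigr\}\ \longrightarrow\ \mathcal N\bigl(2(t-\lambda)\bigr). \tag{15}$$

*The limit is attained by 0–1 matrices with at most $w$ ones in each row.*

**Proof:** *Upper bound.* Fix $A$. Put $L=m-\operatorname{rank}A_F$ and $g(q)=E_qL$. Let $\eta=n^{-1/4}$ and $s=n^{1/3}$. Counting zero rows of $A_F$ and using Jensen's inequality,

$$g(q)\ge g_0:=m(\tfrac12-\eta)^w\qquad\text{for }q\le\tfrac12+\eta.$$

We have $g_0/\sqrt n\to\lambda$. Indeed $g_0\sim m2^{-w}$ when $w\le\log_2n$, and otherwise both numbers are at most 1.

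Adding a column lowers $L$ by 0 or 1, so the Efron–Stein inequality gives $\operatorname{Var}_qL\le-q(1-q)g'(q)$. For $q\in[\frac12,\frac12+\eta]$, monotonicity and Chebyshev's inequality yield

$$\Pr\nolimits_{1/2}[L\le g_0-s]\le\Pr\nolimits_q[L\le g_0-s]\le\frac{-g'(q)}{4(g(q)-g_0+s)^2}.$$

Integrating over this interval gives

$$\Pr\nolimits_{1/2}[L\le g_0-s]\le\frac1{4\eta s}=o(1). \tag{16}$$

Since $\operatorname{null}(F)=|F|-m+L$, Proposition 2 gives $P_0(A)\le\Pr_{1/2}[|F|\le m-g_0+s]+o(1)$, uniformly in $A$. By the central limit theorem this tends to $\mathcal N(2(t-\lambda))$.

*Lower bound.* We may assume $\lambda<\infty$, so that $2^{-w}=O(n^{-1/2})$. Replacing $w$ by $\min(w,\lfloor\log_2n\rfloor)$ does not change $\lambda$, so assume also that $w\le\log_2n$. Draw $A$ from the ensemble of Section 4. For large $n$, each column has at least $w/3$ sockets and a share between $1/(2n)$ and $2/n$.

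Fix $\epsilon>0$ and a set $F$, of share $\phi$, with

$$|F|\le m-(\lambda+2\epsilon)\sqrt n,\qquad|\phi-\tfrac12|\le n^{-1/3}. \tag{17}$$

We show that $F$ contains an even set with probability $o(1)$, uniformly in $F$.

Let $Z$ count the rows with no socket matched to $F$. The indicators of these rows are pairwise negatively correlated, so $\operatorname{Var}Z\le EZ\le m(1-\phi)^w=(\lambda+o(1))\sqrt n$. Thus $Z\le z:=(\lambda+\epsilon)\sqrt n$ with probability $1-o(1)$.

For $K\subseteq F$ of share $\sigma$ and for $\theta\in\{0,1\}$, we have

$$E\bigl[\mathbf 1_{K\text{ even}}\,2^{-\theta Z}\bigr]\le(mw+1)^2\,2^{-m}\bigl(1+(1-2\sigma)^w-\theta(1-\phi)^w\bigr)^m. \tag{18}$$

To prove this, label the row sockets independently as belonging to $K$, to $F\setminus K$, or to neither, with probabilities $\sigma$, $\phi-\sigma$ and $1-\phi$. The expectation then factors over the rows and equals the right side without its first factor. Our ensemble is obtained by conditioning the three label counts to equal their means. That is the most likely of at most $(mw+1)^2$ outcomes, which gives (18).

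We divide the sets $K$ into three ranges.

(i) Suppose $k=|K|\le n/(32w)$. By (13), the total probability for these sets is at most

$$\sum_k\Bigl[\frac{en}k\Bigl(\frac{8kw}n\Bigr)^{w/6}\Bigr]^k\le\sum_k\Bigl(\frac kn\Bigr)^k=o(1),$$

because $8kw/n\le1/4$ and $64ew^24^{2-w/6}\le1$ for large $w$.

(ii) Suppose $k>n/(32w)$ and $\sigma\le\sigma_0$, where $\sigma_0<1/4$ is a small absolute constant. Then $(1-2\sigma)^w\le e^{-1/32}$. By (18) with $\theta=0$, each such set is even with probability at most $e^{-cn}$, where $c>0$ does not depend on $\sigma_0$. These sets have $k\le2\sigma_0n$, so we can choose $\sigma_0$ to make their number at most $e^{cn/2}$.

(iii) Suppose $\sigma>\sigma_0$. Put $\tau=\phi-2\sigma$ and $D=(1-\phi+\tau)^w-(1-\phi)^w$. The squared shares of the columns sum to at most $2/n$. By Hoeffding's inequality, at most $2^{|F|}e^{-n\tau^2/4}$ subsets of $F$ have a given value of $\tau$. We claim that

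$$mD-n\tau^2/4\le O(w^2). \tag{19}$$

If $\tau\le0$, then $|1-2\sigma|\le1-\phi$ because $\sigma\le\phi\le2/3$, so $D\le0$. If $\tau\ge1/w$, then $D\le(1-2\sigma_0)^w\le\tau^2/4$ for large $w$. If $0<\tau<1/w$, the mean value theorem gives $D\le Cw2^{-w}\tau$ for an absolute constant $C$. The left side of (19) is then at most $C^2nw^24^{-w}=O(w^2)$.

Now use (18) with $\theta=1$ and sum over the at most $mw+1$ values of $\tau$. The probability that $Z\le z$ and some set in range (iii) is even is at most

$$(mw+1)^3\,2^{z+|F|-m}e^{O(w^2)}\le2^{-\epsilon\sqrt n+O(\log^2n)}=o(1).$$

This proves the assertion about $F$.

Finally let $F$ be uniform, and average over both $A$ and $F$. The second condition in (17) holds with probability $1-o(1)$, so

$$\Pr[\operatorname{null}(F)=0]\ge\mathcal N\bigl(2(t-\lambda-2\epsilon)\bigr)-o(1).$$

By (16), apart from an event of probability $o(1)$, the nullity exceeds 1 whenever $|F|>m-(\lambda-2\epsilon)\sqrt n$. The probability that $|F|$ lies within $2\epsilon\sqrt n$ of $m-\lambda\sqrt n$ is $O(\epsilon)+o(1)$. Hence $\Pr[\operatorname{null}(F)=1]=O(\epsilon)+o(1)$. Applying Proposition 2 and letting $\epsilon\to0$, the ensemble average of $P_0(A)$ is at least $\mathcal N(2(t-\lambda))-o(1)$. ∎

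The limit (15) agrees with that of (3) exactly when $w-\frac12\log_2n\to\infty$. For any fixed $\epsilon>0$, therefore, $(\frac14+\epsilon)n\log_2n$ nonzeros suffice to match general position in the window. With $(\frac14-\epsilon)n\log_2n$ nonzeros, every matrix recovers a vanishing fraction of the sign vectors.

## 6. Numerical Values

Table 1 evaluates Corollary 7. Each lower bound $\mu$ is certified by checking that $\Phi_{1/2}(u)>0$ at the listed point $u$, with $w=d/\mu$. The values of $p^*$ are the standard thresholds of the regular ensembles, as in [9].

**Table 1.** Bounds on the least ratio $\mu_d$ of equations to unknowns for recovering almost all of $\{-1,1\}^n$ with $dn$ nonzeros.

| $d$ | Earlier lower bound (4) | Lower bound, Corollary 7 | $u$ | $p^*(d,2d)$ | Upper bound, Corollary 7 |
|---|---|---|---|---|---|
| 3 | 0.50852 | 0.51155 | 0.445 | 0.48815 | 0.51214 |
| 4 | 0.50200 | 0.50224 | 0.485 | 0.49774 | 0.50228 |
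| 5 | 0.50049 | 0.50051 | 0.496 | 0.499486 | 0.50052 |

We add two remarks.

(i) Three nonzeros per unknown cost about 2.4% more equations than general position. No choice of pattern or coefficients brings this below 2.3%.

(ii) With fractional components the answer (14) is exact. For $m=3n/4$, general position tolerates any $\rho<1/2$. The best threshold with $3n$ nonzeros is $\rho^*=2p^*(3,4)-1\approx0.4920$.

## 7. Conclusion and Outlook

We have determined, to leading order, how many nonzero coefficients are needed to retain the probability (3) in the transition window. With $dn$ nonzeros and $dn/w$ rows, for integers $w>d\ge3$, we have shown that random regular 0–1 matrices have the best recovery threshold of all real matrices.

Two questions remain. The bounds of Corollary 7 do not coincide, so the exact value of $\mu_d$ is open. The relevant average row weight $d/\mu_d$ is not an integer in the cases of Table 1, and one would have to find the best arrangement of rows of unequal weight. It would also be of interest to find the optimal threshold for fewer than three nonzeros per unknown, where (11) remains valid but need not be sharp.
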